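# Synchronous Agents, Unknown Partners, and Blame — A Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A party to a contract is often built before its partner is known. We study two deterministic synchronous parties that see each other's actions, where the first knows only that the second is a Moore machine with at most $k$ states. The contract is a finite deterministic parity automaton that charges the first party for its repaired violations. How many states does this party need in order to comply, and how many mistakes must it accept? We prove that, for every fixed contract, each of these two quantities is bounded, $k^{\Theta(1)}$, $2^{k^{\Theta(1)}}$, or eventually infinite, and that the case is decidable. Polynomially many states suffice exactly when the party almost surely wins a game in which a coin toss lets it revise its action. Otherwise, every implementation with $s$ states is defeated by a partner of size polylogarithmic in $s$. We also show that every rational number at least $1$ is the exact exponent of the number of mistakes for some contract.

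## 1 Introduction

When two agents act simultaneously, each must commit to an action before seeing the other's. A wrong guess may cause a violation that can be repaired, or one that cannot. Kharraz, Azzopardi, Schneider and Leucker [12] give a deontic logic, $c\mathcal{DL}$, for this setting. They model the parties as Moore machines, assign blame, and count each party's repaired violations in a *mistake score*. Their algorithms analyse a given pair of machines, and they leave the synthesis of optimal parties open.

Synthesis requires an assumption about the partner. An unrestricted partner can simulate a deterministic agent and anticipate all its actions. A fully known partner removes the difficulty of acting simultaneously. Between these extremes lies the established assumption that the partner is an unknown machine with at most $k$ states [2,13,16].

We ask how the price of this ignorance grows with $k$. We measure it by the number of states the agent needs, and by the mistake score it must accept. We assume that both parties are deterministic, that all attempted actions are visible, and that the agent knows $k$. The contract is any deterministic parity automaton with non-negative integer costs.

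Our main result is that each measure has only four behaviours:

$$O(1),\qquad k^{\Theta(1)},\qquad 2^{k^{\Theta(1)}},\qquad \text{infinite for all large } k.$$

No contract has a price such as $\log k$, $\sqrt k$ or $k^{\log k}$. We characterise every boundary by finite games that do not mention $k$, so the behaviour of a given contract is decidable. The two measures can differ: there are contracts that need few mistakes but exponentially many states.

The main technical step is a lower bound on size. Against an agent with $s$ states, we construct a partner with only polylogarithmically many states. It is far too small to simulate the agent. Even so, it follows an optimal reply to the agent's *current* action often enough to decide a parity condition.

Section 2 fixes notation and Section 3 states the classification. Section 4 proves it, with three proofs completed in the Appendix. Section 5 discusses earlier work and Section 6 lists what remains open.

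## 2 Preliminaries

We call party 0 the *agent* and party 1 the *partner*. Their actions come from finite non-empty sets $A$ and $B$. Asymptotic bounds are for large $k$, and their constants depend only on the contract.

**Contracts** A *contract* has a set $Q$ of $n$ states and an initial state $q_0$. Each *move* $(q,a,b)\in Q\times A\times B$ has a successor $\delta(q,a,b)\in Q$, a *cost* in $\mathbb N$ and a *priority* in $\mathbb N$. A move is *free* if its cost is zero and *costly* otherwise. We write $c$ for the largest cost. The *pair* of the move $(q,a,b)$ is $(q,b)$.

A *play* is an infinite sequence of consecutive moves, one per round. Something *recurs* if it occurs infinitely often. A play is *compliant* if its total cost is finite and its largest recurring priority is even. We give all costly moves an odd priority above all others. This does not change compliance, and makes it a parity condition.

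For $c\mathcal{DL}$, an action in our sense is a set of attempts, and $Q$ comes from the automaton construction of [12]. The violation state gets an odd priority, and a move is charged for the norm violations blamed on party 0. All our results are stated for automata.

**Moore Machines** A *$k$-partner* is a deterministic Moore machine with inputs $A$, outputs $B$ and at most $k$ states. Let $\mathcal M_k$ be the set of these machines on the states $\{1,\dots,k\}$, with any initial state. Then $|\mathcal M_k|=2^{O(k\log k)}$. A *strategy* of the agent is a map $\sigma:B^*\to A$. An *agent machine* is a deterministic Moore machine with inputs $B$ and outputs $A$.

The *version space* $V\subseteq\mathcal M_k$ consists of the machines consistent with the rounds seen so far. It is *unanimous* if all its members have the same next output. It shrinks in every round in which it is not unanimous.

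**Lassos** An *$N$-lasso* is a sequence $uv^\omega$ with $|uv|\le N$. A deterministic system with $N$ configurations and no input produces an $N$-lasso. By the theorem of Fine and Wilf [9], two $N$-lassos that agree on their first $2N$ terms are equal.

**Games** In a finite parity game, every position is won by one of the players, and each player has a positional strategy that wins on its whole winning region [8]. In a finite turn-based stochastic parity game, every position has a value, and both players have deterministic positional strategies that are optimal from all positions [4].

## 3 The Price of Compliance

**Definition 3.1 (Size and score).** A strategy is *$k$-compliant from $q$* if its play from $q$ against every $k$-partner is compliant.

- $\mathit{size}_q(k)$ is the least number of states of an agent machine that is $k$-compliant from $q$.
- $\mathit{score}_q(k)$ is the least $m$ such that some strategy is $k$-compliant from $q$ and pays at most $m$ against every $k$-partner.

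Each is $\infty$ if no such machine or strategy exists. We omit $q$ when $q=q_0$.

**Example 3.1.** In *Lift* there is one state. Two robots each choose one of two packages, and the agent pays 1 whenever the choices differ.

In *Door* the agent chooses *wait* or *go*, and the partner chooses *idle* or *block*. There is one ordinary state, a compliant sink $\top$ and a violating sink $\bot$.

- (*wait*, *idle*) is a repaired violation. It costs 1 and leaves the state unchanged.
- (*wait*, *block*) exposes the partner and leads to $\top$.
- (*go*, *block*) is a collision and leads to $\bot$.
- (*go*, *idle*) leads to $\top$.

*Patrol* is the same, except that (*go*, *idle*) leaves the state unchanged, at no cost and with even priority. Thus the agent must eventually go in every round, unless it exposes the partner.

### 3.1 Three Games

In the following games an unrestricted *opponent* chooses the partner's actions.

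**Definition 3.2 (Open game).** In each round the agent chooses $a$, and then the opponent chooses $b$. $\mathsf{Sure}$ is the set of states from which the agent can force compliance.

**Definition 3.3 (Second-chance game).** At state $q$ the agent proposes $a$, then the opponent chooses $b$, and then a fair coin is tossed. On heads the move is $(q,a,b)$. On tails the agent chooses any $a'$, and the move is $(q,a',b)$. We write $v(q)$ for the value of this game, that is, the optimal probability of compliance. We put $\mathsf{Chance}=\{q: v(q)=1\}$.

For the third game, let $X,Y,Z\subseteq Q$. A move is *$(X,Z)$-good* if it leads to $X$, or is free and leads to $Z$. An action $a$ is *$Y$-safe* at $q$ if $\delta(q,a,b')\in Y$ for all $b'$. We use three conditions on a tuple $(q,b,X,Z)$.

- $\mathit{bd}$: some $a$ makes $(q,a,b')$ good for every $b'$.
- $\mathit{fin}_Y$: some action is $Y$-safe at $q$.
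- $\mathit{pol}_Y$: either some $Y$-safe $a$ makes $(q,a,b)$ good, or $\mathit{fin}_Y$ holds and some move $(q,a,b)$ leads to $X$.

**Definition 3.4 (Announcement game).** Let $\varphi$ be one of these conditions. At state $q$ of the game $G_\varphi(X,Z)$, the opponent announces $b$. The agent loses if $\varphi$ fails for $(q,b,X,Z)$. Otherwise it chooses a good move $(q,a,b)$, and loses if there is none. It wins as soon as a move leads to $X$, and it wins every compliant infinite play.

The agent's winning region $W_\varphi(X,Z)\subseteq Q$ is monotone in $X$, $Y$ and $Z$. Writing $\mu$ and $\nu$ for least and greatest fixed points, we put $\mathit{Sol}(\varphi)=\mu X.\,\nu Z.\,W_\varphi(X,Z)$ and

$$\mathsf{Bd}=\mathit{Sol}(\mathit{bd}),\qquad \mathsf{Pol}=\nu Y.\,\mathit{Sol}(\mathit{pol}_Y),\qquad \mathsf{Fin}=\nu Y.\,\mathit{Sol}(\mathit{fin}_Y).$$

An announcement stands for a prediction of the partner's action. The condition $\varphi$ says what protection the agent has if the prediction is wrong.

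### 3.2 The Classification

**Theorem 3.1 (Feasibility).** If $q_0\in\mathsf{Fin}$, then $\mathit{size}(k)$ and $\mathit{score}(k)$ are at most $2^{O(k\log k)}$. Otherwise both are infinite for all $k>3n^2$.

**Theorem 3.2 (Size).**

1. If $q_0\in\mathsf{Sure}$, then $\mathit{size}(k)\le n$. Otherwise $\mathit{size}(k)>k/n$.
2. If $q_0\in\mathsf{Chance}$, then $\mathit{size}(k)\le k^{O(1)}$. Otherwise every agent machine with $s$ states has a non-compliant play against some partner with $(2+\log s)^{O(1)}$ states. In particular, $\mathit{size}(k)\ge 2^{k^{\Omega(1)}}$.

**Theorem 3.3 (Score).**

1. If $q_0\in\mathsf{Bd}$, then $\mathit{score}(k)\le cn$. Otherwise $\mathit{score}(k)=\Omega(k)$.
2. If $q_0\in\mathsf{Pol}$, then $\mathit{score}(k)\le k^{O(1)}$. Otherwise $\mathit{score}(k)\ge 2^{\Omega(\sqrt k)}$.

**Corollary 3.1 (Four regimes).** For every contract, each of $\mathit{size}(k)$ and $\mathit{score}(k)$ is bounded, $k^{\Theta(1)}$, $2^{k^{\Theta(1)}}$, or eventually infinite. The case is decidable, in time polynomial in the automaton when the number of priorities is bounded.

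*Proof.* The regimes follow from the three theorems. Computing $\mathsf{Sure}$, $\mathsf{Bd}$, $\mathsf{Pol}$ and $\mathsf{Fin}$ takes $O(n^3)$ parity games. The almost-sure region $\mathsf{Chance}$ reduces to one more, of polynomial size and with boundedly many additional priorities [3]. ∎

**Example 3.2.** All three contracts of Example 3.1 start in $\mathsf{Fin}$, and outside $\mathsf{Sure}$ and $\mathsf{Bd}$.

| | in $\mathsf{Chance}$ | in $\mathsf{Pol}$ | size | score |
|---|---|---|---|---|
| *Door* | yes | yes | $k^{\Theta(1)}$ | $k^{\Theta(1)}$ |
| *Lift* | no | yes | $2^{k^{\Theta(1)}}$ | $k^{\Theta(1)}$ |
| *Patrol* | no | no | $2^{k^{\Theta(1)}}$ | $2^{k^{\Theta(1)}}$ |

So going through the door once costs polynomially many reparations, whereas going through it forever costs at least $2^{\Omega(\sqrt k)}$.

Within the polynomial regime, the exponents of the score are dense.

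**Theorem 3.4 (Exponents).** For every rational $\kappa\ge1$ there is a contract with $|A|=|B|=2$ and $\mathit{score}(k)=\Theta(k^\kappa)$.

*Proof sketch.* We nest copies of *Door* in which a collision leads to a more expensive nest. The agent balances the cost of waiting against the states that the partner needs to time a collision. The full proof is in Appendix C.

## 4 Analysis

We first give the tools shared by the proofs, and then treat feasibility, size and score in turn.

### 4.1 Ranks and Probes

**Lemma 4.1 (Levels and ranks).** Let $X=\mathit{Sol}(\varphi)$.

1. There are sets $\emptyset=X_0\subsetneq\dots\subsetneq X_h=X$ and a map $f:X\times B\to A$ with the following properties. Say that $q\in X_i\setminus X_{i-1}$ has *level* $i$. For such $q$ and every $b$, the condition $\varphi$ holds for $(q,b,X_{i-1},X_i)$, and the move $(q,f(q,b),b)$ is $(X_{i-1},X_i)$-good. Every play from $X$ that follows $f$ is compliant.
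2. There are sets $Q=Z_0\supsetneq\dots\supsetneq Z_r=X$, a map $\beta:Q\to B$ and a set of *critical* states outside $X$ with the following properties. Say that $q\in Z_j\setminus Z_{j+1}$ has *rank* $j$.
   - (a) If $q$ has rank $j$ and is critical, then $\varphi$ fails for $(q,\beta(q),X,Z_j)$.
   - (b) If $q$ has rank $j$ and is not critical, then no move $(q,a,\beta(q))$ is $(X,Z_{j+1})$-good.
   - (c) Every compliant play that starts outside $X$ and follows $\beta$ visits a critical state.

*Proof sketch.* Take the fixed-point approximants and positional winning strategies. The full proof is in Appendix A.

Our lower bounds build partners from pieces that run until a chosen moment.

**Definition 4.1 (Probe).** A *probe* has finitely many memory states, one of them initial. At the start of a round it reads its memory and the contract state, and either halts or chooses the partner's action. After the round it updates its memory from the move played. Its *size* is its number of memory states.

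If one probe takes over when another halts, their sizes add. Playing one prescribed action and then halting takes size 2. A Moore machine can track the contract state, so a probe of size $r$ followed by a $k$-partner is an $(nr+k)$-partner. This gives the following.

**Observation 4.1 (Takeover).** Let $\sigma$ be $k$-compliant from $q$ and pay at most $m$. Run against it a probe of size $r$, where $nr<k$. If the probe never halts, the play is compliant. If it halts at $q'$, then $\sigma$ has paid at most $m$, and $\mathit{score}_{q'}(k-nr)\le m$.

The next lemma shows how small probes can reach many different moments. Let $w$ be a finite or infinite word over $\{\circ,\bullet\}$, and let $D\ge1$. For each bit string $y$ of length at most $D$ we define a position $\tau_y$, counted as a number of letters read.

Put $\tau_\varepsilon=0$. Suppose $|y|=i<D$ and $e\in\{0,1\}$. Start reading at $\tau_y$, and stop on first seeing $2(D-i)-1+e$ consecutive letters $\bullet$. This position is $\tau_{ye}$. It is undefined if $\tau_y$ is undefined or no such run appears. An automaton with $2D^2+1$ states detects $\tau_y$.

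Call $y$ *blocked* if $\tau_y$ is defined and the next letter is $\circ$.

**Lemma 4.2 (Sampling).** The map $x\mapsto\tau_x$ is injective on those $x\in\{0,1\}^D$ whose prefixes, including $\varepsilon$ and $x$, are all blocked.

*Proof.* Let $x=y0z$ and $x'=y1z'$ be two such strings, and let $j$ be the run length used to define $\tau_{y0}$. The intermediate positions cut the part of $w$ between $\tau_y$ and $\tau_x$ into blocks. Each block begins with $\circ$. Each contains no run of $\bullet$ longer than its own required length, which is at most $j$. So this part contains no run of length $j+1$, and $\tau_x<\tau_{y1}\le\tau_{x'}$. ∎

### 4.2 Feasibility

*Proof (of Theorem 3.1).* Let $q_0\in Y=\mathsf{Fin}$, and apply Lemma 4.1(1) to $\mathit{fin}_Y$. The agent plays $f(q,b)$ when $V$ is unanimous on $b$, and a $Y$-safe action otherwise. The play stays in $Y$ and eventually follows $f$, so it is compliant.

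Following $f$ against any one member of $V$ produces an $nk$-lasso. Hence, once $V$ has been unanimous for $2nk$ consecutive rounds, it remains so. It is therefore unanimous forever after $T=2nk|\mathcal M_k|$ rounds.

An agent machine can store the history for the first $T$ rounds. At most $(T+1)|\mathcal M_k|$ histories arise against $k$-partners. After that it stores only the contract state and one member of $V$ in its current state. This bounds the size. A compliant play of two machines is a lasso with a free cycle, so $\mathit{score}(k)\le cnk\cdot\mathit{size}(k)$.

For the converse, let $Y_0=Q$ and $Y_{i+1}=\mathit{Sol}(\mathit{fin}_{Y_i})$, so that $Y_n=\mathsf{Fin}$. We show by induction that $\mathit{score}_q(3ni+1)=\infty$ for $q\notin Y_i$. The case $i=0$ is vacuous.

Suppose that $\sigma$ is $(3n(i+1)+1)$-compliant from $q\notin Y_{i+1}$. Apply Lemma 4.1(2) to $\mathit{fin}_{Y_i}$, and follow $\beta$ until a critical state. This probe has size 1, and it halts by (c). By (a), the next action of $\sigma$ is not $Y_i$-safe. So a probe of size 3 halts outside $Y_i$, and Observation 4.1 contradicts the induction hypothesis.

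Finally, $\mathcal M_k$ is finite, so an infinite score means that no strategy is $k$-compliant. The size is then infinite too. ∎

### 4.3 Size

Fix optimal positional strategies in the second-chance game. Write $\alpha(q)$ for the agent's proposal, $\rho(q,b)$ for its revision after that proposal, and $\gamma(q,a)$ for the opponent's reply. We show how each party can do without the coin.

**Lemma 4.3 (Fair agent).** For every $E\subseteq Q\times B$ there is an agent $H_E$, which reads the contract state and has $k^{O(1)}$ memory states, such that the following hold from every contract state and against every $k$-partner.

1. Every move is of the form $(q,\alpha(q),b)$, or of the form $(q,\rho(q,b),b)$ with $(q,b)\in E$.
2. If all recurring pairs lie in $E$, then both of these moves recur for every recurring pair $(q,b)$.

*Proof.* We use induction on $|E|$. The agent $H_\emptyset$ always plays $\alpha$, and (2) is vacuous.

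For $E\ne\emptyset$, the agent cycles through one *phase* for each $e\in E$. Phase $e$ runs a fresh copy of $H_{E\setminus\{e\}}$, with $s'$ memory states say. Together with the contract and the partner, this is a deterministic system with at most $L=ns'k$ configurations.

Meanwhile the agent performs a test for each of $p=1,\dots,L,1,\dots,L,\dots$ in turn. It waits for a round $t$ with pair $e$, and checks whether the rounds $t+p,\dots,t+Lp$ also have pair $e$. If one does not, it starts the next test.

If they all do, then two of the configurations at rounds $t,t+p,\dots,t+Lp$ coincide. So the configuration at round $t+(L+1)p$ is also among them, and that round will have pair $e$. The agent plays $\rho(e)$ in that round and ends the phase. This gives (1). A phase needs $O(s'L^3)$ memory states, and the induction has depth at most $n|B|$, so the size is polynomial.

For (2), suppose first that every phase ends. Then each $e\in E$ is played with $\alpha$ during its phase and with $\rho$ at its end, infinitely often.

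Suppose instead that a phase $e$ never ends. Then $e$ does not recur. Otherwise every test would terminate, some test would start in the periodic part of the play with $p$ equal to the period, and that test would succeed. So the play ends with a play of $H_{E\setminus\{e\}}$ whose recurring pairs lie in $E\setminus\{e\}$, and the induction hypothesis applies. ∎

For the lower bound, fix an agent machine with $s$ states. A *configuration* now consists of a contract state and a state of this machine, so there are $S=ns$ configurations. If the contract state is $q$ and the machine is about to play $a$, the *colour* of the configuration is $(q,\gamma(q,a))$.

A round is a *hit* if its pair equals its colour. A play is *calibrated* if every recurring pair is a hit infinitely often. The difficulty is that a probe learns the colour of a round only after that round.

**Lemma 4.4 (Calibration).** For every $E\subseteq Q\times B$ there are a number $1\le\lambda_E\le(2+\log s)^{O(1)}$ and a finitely supported distribution on probes of size at most $\lambda_E$ such that the following hold from every configuration.

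1. Each of these probes plays only pairs in $E$.
2. If one of them never halts, its play is calibrated.
3. With probability at least $1/\lambda_E$ the probe *succeeds*: it never halts, or it halts in a configuration whose colour is outside $E$.

*Proof.* We use induction on $|E|$. For $E=\emptyset$, halt at once. Otherwise let $\lambda=\max_{e\in E}\lambda_{E\setminus\{e\}}$.

*Trials.* An *$e$-trial* first runs a probe for $E\setminus\{e\}$. The configuration in which that probe halts is the *checkpoint*. The trial then plays one more round. It plays the pair $e$ if the current contract state is that of $e$, and otherwise a fixed pair of $E$ at the current state. If $E$ has no such pair, it *aborts* and halts for good. At an abort the colour is necessarily outside $E$.

An $e$-trial *fails* if it reaches a checkpoint with colour in $E\setminus\{e\}$. Draw $L=\lceil\lambda\ln(2S)\rceil$ independent $e$-trials and run them in sequence. From any one configuration, they all fail with probability at most $(1-1/\lambda)^L\le 1/(2S)$. By a union bound, we can fix a sequence of $L$ trials such that they do not all fail from any configuration.

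*Sweeps.* A *sweep* runs these fixed sequences for all $e\in E$, which makes $J=|E|L$ trials. Label a completed sweep $\circ$ if all its checkpoints have colours in $E$, and $\bullet$ otherwise. A probe knows this label at the end of the sweep.

Every $e\in E$ is hit in a sweep labelled $\circ$. Indeed, some $e$-trial does not fail, so its checkpoint has colour $e$, and the trial plays $e$ there.

Repeating the sweep from a given configuration yields a word $w$ of labels. The word is finite if some sweep aborts or never ends. Each sweep is determined by its first configuration, so $w$ is either shorter than $S$ or an $S$-lasso. Each step in the definition of $\tau_y$ therefore advances by at most $S+2D$ letters, if it is defined.

Choose $D=O(\log(2S))$ with $2^D\ge 2D(S+2D)$. Every defined $\tau_x$ with $|x|=D$ lies between $1$ and $D(S+2D)$. By Lemma 4.2, at least half of the strings $x\in\{0,1\}^D$ have a prefix that is not blocked.

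*The probe.* Choose $x\in\{0,1\}^D$, a prefix $y$ of $x$, and $j\in\{1,\dots,J\}$, each uniformly. Run sweeps until position $\tau_y$, and then halt at the $j$-th checkpoint of the next sweep. This probe has size $O(D^2J\lambda)$ and satisfies (1).

For (2), suppose that it never halts. If the probe inside some trial never halts, the play is calibrated by the induction hypothesis. Otherwise $w$ is infinite and $\tau_y$ is undefined, so $\circ$ recurs in $w$. Then every pair of $E$ is hit infinitely often.

For (3), the prefix $y$ is not blocked with probability at least $1/(2(D+1))$. In that event, at least one value of $j$ succeeds:

- If $\tau_y$ is undefined, the probe aborts or never halts, so every $j$ succeeds.
- If $\tau_y$ is followed by $\bullet$, take the index of a checkpoint of that sweep with colour outside $E$.
- If $w$ ends at $\tau_y$, the next sweep aborts or never ends, so $j=J$ succeeds.

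The probability of success is thus at least $1/(2(D+1)J)$. We may take $\lambda_E=O(\lambda^2\log^3(2S))$. The induction has depth at most $n|B|$, which gives the stated bound. ∎

*Proof (of Theorem 3.2).* (1) A positional winning strategy in the open game gives an agent machine with $n$ states. If $q_0\notin\mathsf{Sure}$, the opponent has a positional winning strategy. Against an agent machine with $s$ states, a partner with $ns$ states can follow that strategy by simulating the agent.

(2) Let $q_0\in\mathsf{Chance}$. Consider the play of $H_{Q\times B}$ against a $k$-partner, and let $F$ be its set of recurring moves. This set is strongly connected.

In the second-chance game, let the opponent copy the partner's actions up to a point after which only moves of $F$ occur. From then on, let it choose uniformly among the recurring pairs at the current state. Against $\alpha$ and $\rho$, the prefix is reproduced with positive probability. After it, by Lemma 4.3, the possible moves are exactly those of $F$, and almost surely they all recur. Since $\alpha$ and $\rho$ win almost surely, the largest priority in $F$ is even. So $H_{Q\times B}$ is $k$-compliant.

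Now let $q_0\notin\mathsf{Chance}$, and fix an agent machine with $s$ states. Consider any configuration whose contract state has value $\xi<1$, and put

$$E=\{(q,b): v(q)=\xi \text{ and } v(\delta(q,a',b))\le\xi \text{ for all } a'\}.$$

By Lemma 4.4, choose a probe for $E$ that succeeds from this configuration. It plays only at states of value $\xi$, and reaches only states of value at most $\xi$.

*Suppose the probe halts*, at a state $q$. Either $v(q)<\xi$ already, or $v(q)=\xi$. In the second case, let $a$ be the agent's next action and let $b=\gamma(q,a)$. Since $(q,b)\notin E$, some $a'$ has $v(\delta(q,a',b))>\xi$. The optimality of $\gamma$ gives

$$\xi\ \ge\ \tfrac12 v(\delta(q,a,b))+\tfrac12 v(\delta(q,a',b)).$$

So playing $b$ for one round leads to a state of value below $\xi$. In both cases we repeat the construction from the new configuration. There are at most $n$ values, so one of the first $n$ probes never halts.

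*Suppose the probe never halts.* The play is then calibrated. Let $F$ be its set of recurring moves, and assume that the largest priority in $F$ is even.

We describe a strategy for the agent against $\gamma$ in the second-chance game. At a state $q$ of $F$, it picks a move $(q,a',b)\in F$ uniformly. By calibration there is a move $(q,a,b)\in F$ with $\gamma(q,a)=b$. The agent proposes $a$, and on tails revises it to $a'$. The resulting play stays in $F$, and almost surely every move of $F$ recurs. So the agent wins almost surely against $\gamma$ from a state of value $\xi<1$, a contradiction.

The play is therefore not compliant. The partner that produces it has at most $n^2(\max_E\lambda_E+2)+1$ states. ∎

### 4.4 Score

**Proposition 4.1 (Polynomial score).** If $q_0\in\mathsf{Pol}$, then $\mathit{score}(k)=O((k^2\log k)^n)$.

*Proof sketch.* The agent predicts by plurality vote in $V$, as in the halving algorithm [14]. Before it risks a move to a lower level, it repeats one experiment until all consistent partners agree on the outcome. The full proof is in Appendix B.

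*Proof (of Theorem 3.3).* (1) Apply Lemma 4.1 to $\mathit{bd}$, with $X=\mathsf{Bd}$. If $q_0\in X$, the agent plays $f(q,b)$ when $V$ is unanimous on $b$, and otherwise the action provided by $\mathit{bd}$ at the current level. No move raises the level, and every costly move lowers it. The play eventually follows $f$, so it is compliant and costs at most $cn$.

If $q_0\notin X$, let $\sigma$ be $k$-compliant. Follow $\beta$ until a critical state, say of rank $j$. Such a state is reached by (c). By (a), the partner can then choose an action that makes the move not $(X,Z_j)$-good. This is a probe of size 3, and by (b) it stays outside $X$.

We can run $t=\lfloor(k-1)/(3n)\rfloor$ such probes in sequence. Their free moves never raise the rank, and the last move of each lowers the rank if it is free. So any $n$ consecutive probes contain a costly move, and $\sigma$ pays at least $\lfloor t/n\rfloor$.

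(2) The upper bound is Proposition 4.1. For the lower bound, let $Y_0=Q$ and $Y_{i+1}=\mathit{Sol}(\mathit{pol}_{Y_i})$. We show by induction on $i\le n$ that $\mathit{score}_q(k)\ge2^{\Omega(\sqrt k)}$ for $q\notin Y_i$. Write $Y=Y_i$ and $X=Y_{i+1}$, and apply Lemma 4.1(2) to $\mathit{pol}_Y$.

Let $\sigma$ be $k$-compliant from $q\notin X$ and pay at most $m$. Its play $\pi$ against $\beta$ is compliant. Call a round of $\pi$ *near* if some probe of size at most $r=\lfloor k/(2n)\rfloor-2$ reproduces $\pi$ and halts just before that round.

Suppose that the action of $\sigma$ in some near round is not $Y$-safe. Then Observation 4.1 gives $m\ge\mathit{score}_{q'}(\lceil k/2\rceil)$ for some $q'\notin Y$, and the induction hypothesis finishes the proof. So we may assume that

> $(*)$ the action of $\sigma$ is $Y$-safe in every near round.

Every state on $\pi$ then has a $Y$-safe action, since the first exception would be near. So at a critical state on $\pi$ of rank $j$, property (a) says two things about the reply $\beta$. No move leads to $X$, and no $Y$-safe action gives an $(X,Z_j)$-good move. Together with (b), this shows that $\pi$ stays outside $X$.

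Mark a round $\circ$ if it is costly. Mark it $\bullet$ if it is free, its state is critical, and the agent's action is not $Y$-safe. Unmarked rounds never raise the rank, and they lower it at critical states. So a stretch of unmarked rounds contains fewer than $n$ critical visits.

By (c), critical states recur. The marks therefore form an infinite word $w$ with at most $m$ letters $\circ$. In particular, every $\tau_y$ is defined.

Let $D$ be largest with $2D^2+1+n\le r$, so that $D=\Omega(\sqrt k)$. We claim that every $y$ is blocked. Otherwise the first marked round after position $\tau_y$ is marked $\bullet$, and it is one of the next $n$ critical visits. A probe can detect $\tau_y$ and then count these visits. So this round is near, contradicting $(*)$.

By Lemma 4.2, there are $2^D$ distinct positions followed by $\circ$. Hence $m\ge2^D$. ∎

## 5 Related Work

**Bounded environments.** The closest work in verification is that of Kupferman, Lustig, Vardi and Yannakakis [13], who add bounds on the system and the environment to the input of the synthesis problem. Dimitrova, Finkbeiner and Torfah [7] relate bounded environments to inputs of bounded lasso length. Raju, Ehlers and Topcu [16] study controllers that adapt to unknown $k$-state environments, and Asta and Avni [1] study graph games against a partially known opponent. Our question is how the required resources grow with the bound for each fixed specification. We know of no earlier classification of this growth for parity objectives.

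**Repeated games.** Ben-Porath [2] showed that an automaton generally needs exponential size to exploit all smaller ones, and Neyman and Spencer [15] located the threshold for prediction. Learning to play against automata is studied in [10,11]. The behaviour of *Lift* is thus known, and the union bound in Lemma 4.4 is in the spirit of those lower bounds. A repeated matrix game has one state and no irreversible moves. For general contracts, the partner must also avoid handing the agent an escape or a recurring even priority. This is the purpose of Lemmas 4.2 and 4.4.

**Concurrent games.** *Door* is the hide-or-run game of [6], with a cost for hiding. Our arguments about recurring moves are standard end-component arguments for stochastic games. However, $\mathsf{Chance}$ differs from the limit-sure winning region of [5,6]. For example, let the agent either wait at a cost or guess the partner's current bit, where a right guess leads to $\top$ and a wrong one to $\bot$. This state lies in $\mathsf{Chance}$, yet a coin-tossing partner holds the probability of compliance to $1/2$.

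## 6 Conclusions

We have classified the size and the mistake score that a deterministic party needs against an unknown deterministic $k$-state partner, under full observation and for every parity contract. Each measure falls into one of four regimes, and finite games decide which.

The classification does not give exact rates within a regime. We do not know whether every polynomial score has a rational or computable exponent. Even for *Patrol*, our bounds leave a gap between $2^{\Omega(\sqrt k)}$ and $2^{O(k\log k)}$. It also remains open whether the four regimes persist when the agent sees only successful actions and not the partner's attempts.

## Appendix

### A. Proof of Lemma 4.1

(1) Let $X_0=\emptyset$ and $X_i=\nu Z.\,W_\varphi(X_{i-1},Z)$. These sets increase to $X$, and $X_i=W_\varphi(X_{i-1},X_i)$. On level $i$, let $f$ agree with a positional winning strategy of the agent in $G_\varphi(X_{i-1},X_i)$. Then $\varphi$ holds for every announcement, and the chosen moves are good.

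Along a play that follows $f$, the level never rises, so it is eventually constant. From then on the play follows one winning strategy, and so it is compliant.

(2) Let $Z_0=Q$ and $Z_{j+1}=W_\varphi(X,Z_j)$. These sets decrease to $\nu Z.\,W_\varphi(X,Z)=X$. On rank $j$, let $\beta$ agree with a positional winning strategy of the opponent in $G_\varphi(X,Z_j)$. On $X$ it is arbitrary. Call a state $q$ of rank $j$ critical if $\varphi$ fails for $(q,\beta(q),X,Z_j)$. This gives (a).

At a non-critical state of rank $j$, an $(X,Z_{j+1})$-good move would be legal in $G_\varphi(X,Z_j)$. It would either win at once or enter the agent's winning region. Both are impossible against $\beta$, which gives (b).

For (c), suppose that a compliant play starts outside $X$, follows $\beta$ and avoids the critical states. By (b) it stays outside $X$. Its moves are eventually free, so by (b) its rank is eventually a constant $j$. Its tail is then a compliant play of $G_\varphi(X,Z_j)$ against the opponent's winning strategy, a contradiction. ∎

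### B. Proof of Proposition 4.1

Let $Y=\mathsf{Pol}$ and apply Lemma 4.1(1) to $\mathit{pol}_Y$, so that $X_h=Y$. We construct procedures $\Pi_h,\dots,\Pi_0$ with the following guarantee. From any state of $Y$ and against any $k$-partner, $\Pi_i$ stays in $Y$ and pays at most $C_i$. Moreover, it either stops in $X_i$ or produces a compliant play.

The procedure $\Pi_h$ stops at once, with $C_h=0$. Since $X_0=\emptyset$, the procedure $\Pi_0$ is the strategy we need.

Suppose that $\Pi_i$ is given. Call a pair $(q,b)$ of level $i$ an *exit* if some move $(q,a,b)$ leads to $X_{i-1}$. The procedure $\Pi_{i-1}$ works in *laps*, and it stops whenever a call of $\Pi_i$ returns in $X_{i-1}$.

A lap starts with a fresh version space $V=\mathcal M_k$, which it updates in every round, including those inside calls. It first calls $\Pi_i$. Then, at a state $q$ of level $i$, it takes the most frequent next output $b$ in $V$, breaking ties in a fixed way, and acts as follows.

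1. If $(q,b)$ is an exit, it plays a $Y$-safe action. If the partner plays $b$, the lap ends.
2. Otherwise, if $V$ is unanimous, it plays $f(q,b)$.
3. Otherwise, it plays a $Y$-safe $a$ for which $(q,a,b)$ is $(X_{i-1},X_i)$-good.

These actions exist by $\mathit{pol}_Y$. If the partner plays $b$ in case 2 or 3, the move is free and stays at level $i$, and the lap continues. If the partner does not play $b$, we speak of a *surprise*. This can happen only in cases 1 and 3, so the state is still in $Y$. The lap then calls $\Pi_i$ again and continues.

A surprise at least halves $V$. A lap therefore costs at most $(1+\log_2|\mathcal M_k|)(C_i+c)$. A lap that runs forever either remains inside one call of $\Pi_i$ or eventually uses only case 2. In both cases the play is compliant.

A lap is determined by the states of the contract and the partner at its start. Suppose that $2nk$ laps have been completed. Every $k$-partner consistent with them produces an $nk$-lasso of completed laps, and these lassos agree on their first $2nk$ terms. So they are equal, and the agent knows the next lap in advance. It plays that lap, except that in the last round it takes the exit to $X_{i-1}$ and stops. Hence we may take

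$$C_{i-1}=(2nk+1)(1+\log_2|\mathcal M_k|)(C_i+c).$$

Since $h\le n$, this gives $C_0=O((k^2\log k)^n)$. ∎

### C. Proof of Theorem 3.4

For $\kappa=1$ take *Door*. A $k$-partner that idles during $k$ waits is back in an earlier state, so the agent can then go. Theorem 3.3(1) gives the matching lower bound.

Let $\theta=\kappa-1>0$. Starting from $e=1$, repeatedly replace $e$ by $\lceil\theta/e\rceil e-\theta$, which lies in $[0,e)$. All these numbers have a common denominator, so the process reaches $0$. Reading it backwards, we get $0=e_0<e_1<\dots<e_r=1$ and positive integers $d_i$ with

$$d_ie_i=\theta+e_{i-1}\qquad(1\le i\le r).$$

The contract has the actions and sinks of *Door*, an initial state $g$, and states $g_{i,j}$ for $1\le i\le r$ and $1\le j\le d_i$. The states $g_{i,1},\dots,g_{i,d_i}$ form *stage* $i$. Outside the sinks, (*wait*, *block*) leads to $\top$. The other moves are as follows, where $g_{i,0}=g$ and $g_{r+1,1}=\bot$.

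| | (*wait*, *idle*) | (*go*, *idle*) | (*go*, *block*) |
|---|---|---|---|
| $g$ | $g_{1,1}$ | $\top$ | $\bot$ |
| $g_{i,j}$ | $g_{i,\min(j+1,d_i)}$ | $g_{i,j-1}$ | $g_{i+1,1}$ |

The (*wait*, *idle*) moves in the table cost 1, and all other moves are free. A play is compliant if it avoids $\bot$ and has finite cost.

**Upper bound** Let $W_i=\lceil k^{e_i}\rceil$. The agent's routine at $g_{i,j}$ is to wait $W_i$ times and then go. If $j<d_i$, each wait is followed by the routine at $g_{i,j+1}$. If a *go* is blocked, all current routines are abandoned and the next stage begins afresh. One execution of stage $i$ costs $O(W_i^{d_i})=O(k^{\theta+e_{i-1}})$.

Fix the partner and a state $g_{i,j}$. One wait there, followed by the inner routine if there is one, induces a partial map on the partner's states. The map is defined when the partner idles throughout.

A partner state that blocks the *go* at $g_{i,j}$ is reached by $W_i$ applications of this map, and the map is undefined at it. The $W_i+1$ states of this chain are therefore distinct, and chains with different endpoints are disjoint. So there are at most $k/(W_i+1)$ such blocking states. For $i=r$ there are none, since $W_r=k$.

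It follows that stage $i$ can be entered in at most $N_i$ different partner states, where $N_1=k$ and $N_i=d_{i-1}k/W_{i-1}$ for $i>1$. In all cases $N_i=O(k^{1-e_{i-1}})$.

The agent waits at $g$ until some stage $i$ has been entered more than $N_i$ times. Two of these entries had the same partner state, so the play has become periodic. Its period contains a visit to $g$. At the next visit to $g$, the partner is therefore in a state in which it idled before, and the agent goes. The total cost is

$$O\Big(\sum_{i}(N_i+1)\,k^{\theta+e_{i-1}}\Big)=O(k^{1+\theta}).$$

**Lower bound** Let $\sigma$ be $k$-compliant, and put $u_i=\lfloor\eta k^{e_i}\rfloor$. Choose the constant $\eta>0$ so that $3+\sum_i(d_iu_i+2)\le k/(4n)$ for large $k$.

We build a probe by adding *tours* from $g$ to $g$, as long as its size is at most $k/(2n)$. Every probe considered below then has size at most $3k/(4n)$, so Observation 4.1 applies.

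At $g$ the strategy must wait, since otherwise a block leads to $\bot$. The partner idles, and stage 1 begins.

At the start of stage $i$, consider what happens if the partner idles until the return to $g$. This return must occur, since every cycle inside the stage is costly. Within this continuation, call the first $u_i$ visits to $g_{i,1}$ *early*. For $j>1$, call early the first $u_i$ visits to $g_{i,j}$ after each early wait at $g_{i,j-1}$. There are two cases.

- If $\sigma$ waits at all early visits, it pays at least $u_i^{d_i}=\Omega(k^{\theta+e_{i-1}})$. We let the partner idle until $g$, which adds 1 to the size and ends the tour.
- Otherwise, the first early *go* is located by at most $d_i$ successive counts, each at most $u_i$. We block it, which adds at most $d_iu_i+2$ to the size, and continue with stage $i+1$.

The second case is impossible for $i=r$, since it would lead to $\bot$. The exponents $e_j$ increase, so a tour that ends in stage $i$ adds $O(k^{e_{i-1}})$ to the size. Thus $\sigma$ pays $\Omega(k^\theta)$ for each memory state added. The final probe has size above $k/(2n)$, so $\sigma$ pays $\Omega(k^{1+\theta})$. ∎
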